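# Uniform capacitated facility location with several demand periods and concave service costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chudak and Williamson proved that local search is a $6(1+\epsilon)$-approximation algorithm for metric facility location with uniform hard capacities and splittable demand. Aggarwal et al. later lowered the factor to $3+\epsilon$. We extend this theorem in two directions, keeping capacities uniform and hard and demand splittable.

First, we give a randomized polynomial-time algorithm of expected cost at most $2.96+\epsilon$ times the optimum. The guarantee holds even if the same facilities must serve an arbitrary explicit list of demand periods, with the capacity enforced in each period.

Second, we allow each client to have its own nondecreasing concave cost of distance, vanishing at zero. These costs need not obey the triangle inequality, and they include the case of arbitrary client weights. Here the expected cost is at most $3.2+\epsilon$ times the optimum, again for any number of periods. Both results allow per-unit penalties for unserved demand.

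## 1 Introduction

An instance of the *capacitated facility location problem* (CFLP) has a set $F$ of facilities and a set $D$ of clients, lying in a metric space with distance $\delta$. Opening facility $i$ costs $f_i\ge0$. A facility may be opened at most once, and it can then serve $U$ units of demand. Client $j$ has demand $d_j$, which may be split among open facilities, and each unit served by $i$ costs $c_{ij}$. The goal is to minimize the opening cost plus the service cost. In the classical problem, $c_{ij}=\delta(i,j)$.

We study a more general problem with three additional features.

- **Periods.** The clients are partitioned into periods, and an open facility can serve $U$ units *in each period*. Opening costs are paid once, and service costs are summed over the periods. A period may also represent a demand scenario.
- **Concave costs.** We have $c_{ij}=g_j(\delta(i,j))$, where $g_j$ is nondecreasing and concave, with $g_j(0)=0$. The input contains only $\delta$ and the numbers $c_{ij}$. For example, $g_j(x)=w_jx$ separates the importance of a client from the capacity it consumes.
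- **Penalties.** A unit of the demand of $j$ may be left unserved at cost $\ell_j\in[0,\infty]$.

We call the costs *linear* if each period has a weight $\omega\ge0$ such that $g_j(x)=\omega x$ for all of its clients. The classical problem has one period, linear costs and infinite penalties.

**Theorem 1.1** For every $\epsilon>0$, the CFLP with uniform hard capacities, splittable demand, penalties and any number of periods has a randomized algorithm that runs in time polynomial in the input size and $1/\epsilon$, always returns a feasible solution, and has expected cost at most

(a) $2.96+\epsilon$ times the optimum, for linear costs;

(b) $3.2+\epsilon$ times the optimum, for client-dependent concave costs.

For the classical problem, Korupolu, Plaxton, and Rajaraman [17] showed that local search with add, drop and swap operations achieves a factor of $8+\epsilon$. Chudak and Williamson [9] improved the analysis to $6(1+\epsilon)$, and Charikar and Guha [7] obtained $5.83+\epsilon$ by scaling. Aggarwal et al. [1] proved a factor of $3+\epsilon$ and showed that it is tight for the heuristic. This is the best published guarantee known to us.

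On the classical problem, part (a) improves that guarantee only slightly. The main gain of Theorem 1.1 is its scope: we know of no published constant guarantee under hard capacities for either several periods or client-dependent concave costs. The local search analyses choose swaps from a single assignment, whereas different periods may call for different swaps. They also bound the cost of moving one client by the service costs of others, which fails when clients have different weights.

With nonuniform capacities, one period and metric costs, local search gives $5+\epsilon$ [3], and $3+\epsilon$ if opening costs are uniform [12]. Algorithms based on linear programming were given by An, Singh, and Svensson [2] and by Kao [16]. Penalties and outliers are treated in [14] and [10]. Byrka and Lewandowski [5] studied client-dependent concave costs without capacities. For the uncapacitated metric problem, the lower bound of about $1.463$ due to Guha and Khuller [13] has recently been matched; see [15].

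Our algorithm rounds a fractional opening vector scaled by a factor $\gamma$. Each randomly opened facility reserves part of its capacity for a *backup* assignment, which is feasible however the random choices fall. The remaining capacity improves on the backup, and the supermodularity of the service cost measures the improvement. The main work is to bound the backup cost. We decompose its difference from an optimal solution into paths, and on each path we choose one client to make the long trip to a backup facility.

Several ingredients come from earlier work:

- The clustering follows [20, 18], and the division of a sorted list into unit slots follows [19].
- Scaling a fractional solution and keeping a backup for unlucky clients is the approach of [8, 4].
- The dependent rounding is from [21], and its supermodular analysis is that of pipage rounding and continuous greedy [6].
- Supermodularity and path decompositions are the tools of [9].
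- Fixing a partial assignment to the heavily opened facilities, and deriving valid inequalities for the remaining demand, is the idea of [2]; see also [11].

Section 2 presents the algorithm and derives Theorem 1.1 from a bound on the backup cost. Section 3 defines the backup problem and its path decomposition, and Section 4 proves the bound.

## 2 The rounding algorithm

### 2.1 Preliminaries

For $S\subseteq F$, let $c_f(S)=\sum_{i\in S}f_i$. Let $c_s(S)$ be the minimum service and penalty cost, which is found by solving one transportation problem per period. Put $c(S)=c_f(S)+c_s(S)$ and $n=|F|$. Fix an optimal solution $S^*$, with indicator vector $\chi^*$.

We assume that the instance is feasible and that demands, $U$ and all finite costs are integers. Optimal assignments may then be taken to be integral. Replace each $\ell_j$ by $\min\{\ell_j,c(F)+1\}$. A solution of cost at most $c(F)$ never pays a truncated penalty, and our output will cost at most $c(F)$. So we may assume that all penalties are finite. Finally, we measure demand in multiples of $U$, so that every capacity is $1$.

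We use concavity only through the following inequalities, valid for $r>0$:

$$g_j(x)\le x\,\frac{g_j(r)}r\quad\text{if }x\ge r,\qquad\qquad g_j(x)\ge x\,\frac{g_j(r)}r\quad\text{if }x\le r. \tag{1}$$

The two parts of Theorem 1.1 use the same algorithm with different constants.

| Costs | $\gamma$ | $\theta$ | $\kappa$ | $\mu$ | $A$ | $B$ | $\beta=A/\mu$ |
|---|---|---|---|---|---|---|---|
| linear | $2.96$ | $0.324$ | $2.05$ | $1/9.05$ | $1$ | $2$ | $9.05$ |
| concave | $3.2$ | $0.374$ | $2$ | $1/6$ | $9/4$ | $8/3$ | $13.5$ |

Define

$$\varphi=\sum_{k\ge0}e^{-\gamma}\frac{\gamma^k}{k!}\max\{0,1-k\theta\}.$$

The sum is finite. It gives $\varphi<0.2417$ in the first row and $\varphi<0.1751$ in the second. In both rows,

$$1+\varphi(\beta-1)\le\gamma, \tag{2}$$

$$\mu\Big(1+\frac\kappa4\Big)\le1,\qquad 1-\frac B\gamma\ge\mu,\qquad \kappa-\frac{4+\kappa}\gamma\ge10^{-3},\qquad \frac{1-\theta-2/\gamma}{\mu}\ge10^{-3}. \tag{3}$$

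**Hubs and slots.** Let $y\in[0,1]^F$ be arbitrary. Call facility $i$ *large* if $y_i\ge1/\gamma$, and *small* otherwise. Let $L$ be the set of large facilities. A small facility has *mass* $m_i=\gamma y_i<1$.

Let $R_j$ be the least radius such that the small facilities within that distance of client $j$ have total mass at least $1$. If the total mass is less than $1$, put $R_j=\infty$ for all $j$. Define

$$N_j=\{i\notin L:\delta(i,j)<R_j\}.$$

For all clients $j$ and $k$,

$$\sum_{i\in N_j}y_i<1/\gamma,\qquad R_k\le R_j+\delta(j,k). \tag{4}$$

Suppose the radii are finite. Scan the clients of all periods in nondecreasing order of $R_j$, and make $j$ a *hub* unless an earlier hub lies within distance $2R_j$. Distinct hubs $h,h'$ then satisfy $\delta(h,h')>2\max\{R_h,R_{h'}\}$. Every client $v$ has a hub $h(v)$ with $\delta(v,h(v))\le2R_v$ and $R_{h(v)}\le R_v$.

Put each small facility in the *cell* of a nearest hub, and sort each cell by distance from its hub. The cell of $h$ contains every small facility within distance $R_h$ of $h$, so its mass $M_h$ is at least $1$.

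For $k=1,\dots,\lfloor M_h\rfloor$, create a *slot* $\sigma=(h,k)$. Its set of *candidates* $K(\sigma)$ is the shortest prefix of the cell that has mass at least $k$. For a facility $t$ in this cell, let $M(t)$ be the mass of the prefix ending with $t$, and define

$$\sigma(t)=\big(h,\ \max\{1,\lceil M(t)\rceil-1\}\big).$$

If the radii are infinite, the small facilities form one cell, in any order, with no slots.

**Lemma 2.1** Suppose the radii are finite.

(a) For each slot $\sigma$, we have $\sum_{t:\sigma(t)=\sigma}y_t\le2/\gamma$.

(b) For every small facility $t$, client $v$ and candidate $i\in K(\sigma(t))$, we have $\delta(t,i)\le2\delta(v,t)+4R_v$.

**Rounding.** In each cell, start with the masses $m_i$. While two values are fractional, take the first two. Move mass from one to the other until one becomes $0$ or $1$, choosing the direction at random so that expectations are preserved. Round a last fractional value to $1$ with probability equal to that value. Let $T$ be the set of facilities rounded to $1$, and put $S(y)=L\cup T$.

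For the analysis, put $\bar c_{\sigma j}=\max_{i\in K(\sigma)}c_{ij}$. Given a nonnegative vector $z$ indexed by the small facilities, let $\Phi(z)$ be the least cost of assigning all demand to the following sinks, with capacities applying in each period:

- each large facility $i$, with capacity $1$ and unit costs $c_{ij}$;
- each slot $\sigma$, with capacity $1-\theta$ and unit costs $\bar c_{\sigma j}$;
- each small facility $i$, with capacity $z_i$ and unit costs $c_{ij}$;
- a penalty sink, with unlimited capacity and unit costs $\ell_j$.

Thus $\Phi(0)$ is the cost of the best backup assignment. For $\tau\ge0$, let $Y(\tau)$ be a vector of independent Poisson variables with means $\tau y_i$, indexed by the small facilities.

**Lemma 2.2** We always have $c_s(S(y))\le\Phi(0)$. Moreover,

$$\mathbb E\,c_f(S(y))\le\gamma\langle f,y\rangle,\qquad \mathbb E\,c_s(S(y))\le\mathbb E\,\Phi(\theta Y(\gamma)).$$

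**Lemma 2.3** Given $y$, one can sample in polynomial time a vector $b$ with $0\le b_i\le\gamma\Phi(0)$ for all $i$, such that

$$\mathbb E\,\Phi(\theta Y(\gamma))\le(1-\varphi)c_s(S^*)+\varphi\,\Phi(0)+\langle\mathbb E\,b,\ \chi^*-y\rangle .$$

The following theorem is proved in Section 4.

**Theorem 2.4** Given $y$, one can compute in polynomial time a number $W\ge\Phi(0)$ and a vector $a$ with $0\le a_i\le10^4W$ for all $i$, such that

$$W\le\beta\,c_s(S^*)+\langle a,\ \chi^*-y\rangle .$$

Neither $a$ nor $b$ depends on $S^*$.

### 2.2 The main theorem

Combining Lemmas 2.2 and 2.3, Theorem 2.4 and (2) gives, for every $y$,

$$\mathbb E\,c(S(y))\le\gamma\,c(S^*)+\big\langle\mathbb E\,b+\varphi a-\gamma f,\ \chi^*-y\big\rangle . \tag{5}$$

We make the last term small on average by using online gradient ascent [22].

**Proof of Theorem 1.1:** Assume $\epsilon\le1$. The algorithm returns the cheapest of the following solutions: the set $F$, the set of facilities with zero opening cost, and all sets generated below. This settles the case $c(S^*)=0$.

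Otherwise, try every power of two $\Gamma$ between $1$ and $2c(F)$. We analyze a value with $c(S^*)\le\Gamma\le2c(S^*)$. Discard the facilities with $f_i>\Gamma$, none of which belongs to $S^*$. Put

$$\Gamma'=(n+30)\Gamma,\qquad\Lambda=2\cdot10^4\,\Gamma',\qquad I=\lceil2n\Lambda/(\epsilon\Gamma)\rceil^2,\qquad \eta=1/(\Lambda\sqrt I).$$

Start with $y^1=0$. In round $s=1,\dots,I$, compute $W$ and $a$ for $y^s$, and proceed as follows.

- If $W\le30\Gamma$, the round is *good*. Generate $S(y^s)$ and sample $b$. Set $u^s=b+\varphi a-\gamma f$ and $X_s=c(S(y^s))$.
- Otherwise the round is *bad*. Set $u^s=2\Gamma'a/W$ and $X_s=\Gamma'$.

Obtain $y^{s+1}$ by clipping each coordinate of $y^s+\eta u^s$ to $[0,1]$.

In either kind of round, $\|u^s\|_\infty\le\Lambda$. Clipping does not increase the distance to $\chi^*$, so

$$\|y^{s+1}-\chi^*\|^2\le\|y^s-\chi^*\|^2-2\eta\langle u^s,\chi^*-y^s\rangle+\eta^2n\Lambda^2 .$$

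Summing over the rounds shows that, for every outcome of the random choices,

$$\frac1I\sum_{s=1}^I\langle u^s,\chi^*-y^s\rangle\le\frac{n\Lambda}{\sqrt I}\le\frac{\epsilon\Gamma}2 . \tag{6}$$

In a bad round, Theorem 2.4 gives

$$\langle u^s,\chi^*-y^s\rangle\ge2\Gamma'(1-\beta/30)\ge\Gamma'=X_s. \tag{7}$$

By (6), some round is therefore good. In a good round, Lemma 2.2 gives $X_s\le n\Gamma+30\Gamma=\Gamma'$. Hence the cheapest generated set costs at most the average of all the $X_s$.

Conditional on the earlier rounds, (5) and (7) give$$\mathbb E X_s\le\gamma\,c(S^*)+\mathbb E\langle u^s,\chi^*-y^s\rangle$$

in both kinds of round. Averaging and using (6), the output has expected cost at most $\gamma\,c(S^*)+\epsilon\Gamma/2\le(\gamma+\epsilon)c(S^*)$.

There are $O(n^4/\epsilon^2)$ rounds, each of which solves polynomially many transportation problems. It suffices to use polynomially many bits for $\varphi$ and for the sampling. The resulting errors can be kept below $\epsilon\Gamma/\mathrm{poly}(n)$, and they are absorbed by running the algorithm with a smaller $\epsilon$. ■

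### 2.3 Proofs of preliminary lemmas

We first record the properties of $\Phi$. It is nonincreasing, and it is convex because it is the value of a linear program with right-hand side $z$. Also $\Phi(\chi^*)\le c_s(S^*)$, where $\chi^*$ is restricted to the small facilities.

The function $\Phi$ is also supermodular:

$$\Phi(z)+\Phi(z')\le\Phi(z\wedge z')+\Phi(z\vee z').$$

This standard fact follows from duality. A dual solution consists of client prices and sink prices, and the coordinatewise maximum and minimum of two dual solutions are again feasible. Take optimal duals for $z$ and $z'$. Use their maximum for $z\wedge z'$ and their minimum for $z\vee z'$. By the rearrangement inequality, the sum of the two objective values does not decrease.

**Proof of Lemma 2.1:** (a) The facilities assigned to slot $(h,1)$ have $M(t)\le2$. Those assigned to $(h,k)$, for $k\ge2$, have $k<M(t)\le k+1$, and each has mass less than $1$. In both cases the total mass is at most $2$.

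(b) Let $t$ lie in the cell of $h$. The candidates of $(h,1)$ are within distance $R_h$ of $h$. If $\sigma(t)=(h,k)$ with $k\ge2$, then $M(t)>k$, so no candidate comes after $t$ in the cell. It therefore suffices to bound both $\delta(t,h)$ and $R_h$ by $\delta(v,t)+2R_v$.

First, $\delta(t,h)\le\delta(t,h(v))\le\delta(v,t)+2R_v$. If $h=h(v)$, then $R_h\le R_v$. Otherwise $2R_h<\delta(h,h(v))\le2\delta(t,h(v))$, and the same bound follows. ■

**Proof of Lemma 2.2:** A small facility is opened with probability $\gamma y_i$, and a large facility has $\gamma y_i\ge1$. This proves the bound on the opening cost.

Consider a prefix of a cell. The rounding works inside the prefix until at most one of its values is fractional. So a prefix of mass at least $k$ contains at least $k$ members of $T$. In particular, the $k$th open facility in the cell of $h$ is a candidate of $(h,k)$. Let it take over the demand assigned to that slot.

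Each facility of $T$ takes over at most one slot, so it retains capacity at least $\theta$ in every period. Writing $\chi_T$ for the indicator vector of $T$, we obtain

$$c_s(S(y))\le\Phi(\theta\chi_T)\le\Phi(0).$$

Now consider the multilinear extension of $T\mapsto\Phi(\theta\chi_T)$. By supermodularity, it is concave along every direction that moves mass between two coordinates. It is linear in each single coordinate. So no rounding step increases its expectation, and $\mathbb E\,\Phi(\theta\chi_T)$ is at most the value obtained by opening each small $i$ independently with probability $m_i$.

Finally, a convex function $\psi$ satisfies $\psi(k)\ge\psi(0)+k(\psi(1)-\psi(0))$ for all integers $k\ge0$. Thus replacing each Bernoulli variable by a Poisson variable of the same mean does not decrease the expectation. ■

**Proof of Lemma 2.3:** Let $k_0=\lceil1/\theta\rceil$, and let $\mathbf e_i$ denote the $i$th unit vector. For $0\le k<k_0$, define $\lambda_k=\theta/(1-k\theta)$ and

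$$Z_k(\tau)=(1-k\theta)\big(\mathbb E\,\Phi(\lambda_kY(\tau))-c_s(S^*)\big),$$

$$\Delta_{k,i}(\tau)=(1-k\theta)\,\mathbb E\big[\Phi(\lambda_kY(\tau))-\Phi(\lambda_kY(\tau)+\lambda_k\mathbf e_i)\big].$$

Set $Z_{k_0}=0$, and set $\Delta_{k,i}=0$ for large $i$. Differentiating the Poisson expectation gives $Z_k'=-\langle\Delta_k,y\rangle$.

We claim that

$$\langle\Delta_k,\chi^*\rangle\ge Z_k-Z_{k+1}. \tag{8}$$

By supermodularity, the left side is at least

$$(1-k\theta)\,\mathbb E\big[\Phi(\lambda_kY)-\Phi(\lambda_kY+\lambda_k\chi^*)\big].$$

If $k=k_0-1$, then $\lambda_k\ge1$. So $\Phi(\lambda_kY+\lambda_k\chi^*)\le c_s(S^*)$, and (8) follows.

Otherwise $\lambda_k<1$ and $\lambda_k=(1-\lambda_k)\lambda_{k+1}$. Convexity then gives

$$\Phi(\lambda_kY+\lambda_k\chi^*)\le\lambda_k\,c_s(S^*)+(1-\lambda_k)\Phi(\lambda_{k+1}Y).$$

Since $(1-k\theta)(1-\lambda_k)=1-(k+1)\theta$, this proves (8).

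Let $\nu_k(\tau)$ be the probability that a Poisson variable of mean $\gamma-\tau$ equals $k$, and put $Z=\sum_{k<k_0}\nu_kZ_k$. Then

$$Z(0)=\varphi\,(\Phi(0)-c_s(S^*)),\qquad Z(\gamma)=\mathbb E\,\Phi(\theta Y(\gamma))-c_s(S^*).$$

We have $\nu_k'=\nu_k-\nu_{k-1}$, with $\nu_{-1}=0$. Hence, by (8),

$$Z'=\sum_{k<k_0}\nu_k\,(Z_k'+Z_k-Z_{k+1})\le\Big\langle\sum_{k<k_0}\nu_k\Delta_k,\ \chi^*-y\Big\rangle .$$

Integrating over $[0,\gamma]$ proves the inequality of the lemma, provided that $\mathbb E\,b=\int_0^\gamma\sum_k\nu_k\Delta_k\,d\tau$.

To sample such a vector, choose $\tau$ uniformly from $[0,\gamma]$. Then independently draw $k$, with probabilities $\nu_k(\tau)$, and $Y=Y(\tau)$. If $k\ge k_0$, put $b=0$. Otherwise put

$$b_i=\gamma(1-k\theta)\big(\Phi(\lambda_kY)-\Phi(\lambda_kY+\lambda_k\mathbf e_i)\big)$$

for small $i$, and $b_i=0$ for large $i$. ■

## 3 The backup problem and path decompositions

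It suffices to prove Theorem 2.4 separately for each period, with the hubs and slots already fixed, and then to add the numbers $W$ and the vectors $a$. From now on we consider only the clients of one period. The quantities $\Phi(0)$ and $c_s(S^*)$ refer to that period.

### 3.1 The backup problem

Define

$$e_j=\min\{\ell_j/4,\ g_j(R_j)\},$$

with $e_j=\ell_j/4$ if $R_j=\infty$. A finite $R_j$ is the distance from $j$ to some facility, so $e_j$ is available from the input.

We solve the transportation problem that defines $\Phi(0)$, but with modified unit costs:

- $c_{ij}$ for a large facility $i$;
- $\mu(\bar c_{\sigma j}+\kappa e_j)$ for a slot $\sigma$;
- $\mu(\ell_j+\kappa e_j)$ for the penalty sink.

The discount $\mu$ discourages long reassignments among the large facilities. The term $\kappa e_j$ will pay for the possibility that $S^*$ uses a facility in $N_j$.

Let $x$ be an optimal solution. Take optimal dual prices $p_j$ for the clients, $\pi_i\ge0$ for the large facilities, and $q_\sigma\ge0$ for the slots. They satisfy

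$$p_j\le\pi_i+c_{ij},\qquad p_j\le q_\sigma+\mu(\bar c_{\sigma j}+\kappa e_j),\qquad p_j\le\mu(\ell_j+\kappa e_j). \tag{9}$$

Equality holds on the arcs used by $x$, and a sink with spare capacity has price zero. If there are no slots, we interpret $q_{\sigma(t)}$ as $0$.

**Notation 3.1**

- Let $r_j$ be the demand of $j$ that $x$ sends to slots or to the penalty sink.
- Let $H$ be the total unmodified cost of this demand.
- Let $G_j=\sum_{i\in L}c_{ij}x_{ij}$ and $G=\sum_jG_j$.
- Let $J=\sum_jr_je_j$ and $Q=\sum_\sigma q_\sigma$.

Then $\Phi(0)\le G+H$, and complementary slackness gives

$$\sum_jr_jp_j=\mu(H+\kappa J)+(1-\theta)Q. \tag{10}$$

### 3.2 A path decomposition

Let $x^*$ be an optimal assignment for $S^*$. Form a directed graph on the clients, the facilities and the penalty sink, with two kinds of arc.

- For each large $i$, an *old* arc $(i,j)$ carries flow $x_{ij}$ and has cost $c_{ij}$.
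- For each $i\in S^*$, a *new* arc $(j,i)$ carries flow $x^*_{ij}$ and has cost $c_{ij}$. A new arc from $j$ to the penalty sink carries the demand that $x^*$ leaves unserved, and has cost $\ell_j$.

Decompose this flow into simple cycles and simple paths, where each path runs from a node with net outflow to a node with net inflow. Call the collection $\mathcal P$, and let $w(P)$ be the weight of $P\in\mathcal P$. The decomposition has the following properties.

- The paths starting at client $j$ have total weight $r_j$. All other paths start at large facilities.
- The paths ending at a small facility $t$ have total weight at most $\chi^*_t$.
- A large facility at which a path ends has spare capacity under $x$, and hence has price zero.

Write $\mathrm{old}(P)$ and $\mathrm{new}(P)$ for the total costs of the old and new arcs of $P$. Define

$$\mathrm{val}(P)=\begin{cases}p_j+\mathrm{old}(P)&\text{if $P$ is a path starting at a client $j$,}\\ \mathrm{old}(P)&\text{otherwise.}\end{cases}$$

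Then

$$\sum_Pw(P)\,\mathrm{new}(P)=c_s(S^*),\qquad\sum_Pw(P)\,\mathrm{val}(P)=G+\sum_jr_jp_j. \tag{11}$$

For a client $k$ on a path $P$, let $P^{<k}$ and $P^{>k}$ be the parts of $P$ before and after $k$.

**Lemma 3.2** For every client $k$ on a path $P\in\mathcal P$,

$$\mathrm{val}(P)\le\mathrm{new}(P^{<k})+p_k+\mathrm{old}(P^{>k}).$$

If $P$ is a cycle, or a path that does not end at a small facility, then $\mathrm{val}(P)\le\mathrm{new}(P)$.

**Proof.** Along an old arc, the price rises by exactly the cost of the arc. Along a new arc into a large facility, it falls by at most the cost of the arc. Facility prices are nonnegative. Summing along $P^{<k}$ proves the first claim.

Summing along all of $P$ proves the second claim for cycles and for paths ending at a large facility. If $P$ ends at the penalty sink, apply the first claim to its last client $k$. By (9) and (3), we have $p_k\le\mu(1+\kappa/4)\ell_k\le\ell_k$. ■

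## 4 Analysis of the backup cost

It remains to bound the value of a path that ends at a small facility $t$. We apply Lemma 3.2 to a suitable client $k$, and bound $p_k$ by the cost of sending $k$ to the slot $\sigma(t)$.

We allow ourselves to charge a client $j$ on the path whenever $t\in N_j$. These charges are affordable because of (4). If $P$ ends at $t$, define

$$\mathrm{ch}(P)=B\sum_{\substack{\text{old arcs }(i,j)\text{ of }P\\ t\in N_j}}c_{ij}\ +\ \begin{cases}\mu(4+\kappa)e_j&\text{if $P$ starts at a client $j$ with $t\in N_j$,}\\0&\text{otherwise.}\end{cases}$$

**Lemma 4.1** Every path $P\in\mathcal P$ that ends at a small facility $t$ satisfies

$$\mathrm{val}(P)\le q_{\sigma(t)}+A\cdot\mathrm{new}(P)+\mathrm{ch}(P).$$

**Proof.** Write $q=q_{\sigma(t)}$. The *length* of an arc is the $\delta$-distance between its ends. For a client $j$ on $P$, let $X_j$ be the length of $P^{>j}$. Call $j$ *near* if $X_j<R_j$; this implies $t\in N_j$.

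We first bound the price of a client. Suppose the radii are finite, let $v$ be a client on $P$, and let $k$ be $v$ or a later client. Put $X=X_v$, and let $s_k=X-X_k$ be the length of $P$ from $v$ to $k$. By Lemma 2.1(b), every candidate of $\sigma(t)$ lies within distance $(X-s_k)+2X+4R_v$ of $k$. By (4), $R_k\le R_v+s_k$. So (9) gives

$$p_k\le q+\mu\big(g_k(3X-s_k+4R_v)+\kappa\,g_k(R_v+s_k)\big). \tag{12}$$

*Case 1: every client on $P$ is near.* Then $\mathrm{ch}(P)$ includes $B\cdot\mathrm{old}(P)$. If $P$ starts at a facility, there is nothing more to prove.

Otherwise $P$ starts at a client $v$, and

$$\mathrm{ch}(P)=B\cdot\mathrm{old}(P)+\mu(4+\kappa)e_v.$$

If $e_v=\ell_v/4$, then (9) gives $p_v\le\mu(4+\kappa)e_v$, and we are done. So assume that $R=R_v$ is finite and $e_v=g_v(R)$. Note that $X=X_v<R$.

For linear costs, $\omega X=\mathrm{new}(P)+\mathrm{old}(P)$. Inequality (12) with $k=v$ gives

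$$p_v\le q+\mu(4+\kappa)e_v+3\mu\,\omega X.$$

This suffices, because $3\mu\le A$ and $1+3\mu\le B$.

For concave costs, choose the client $k$ on $P$ that minimizes $g_k(R)$, and put $\omega=g_k(R)/R$. Then $\omega R\le e_v$. Every arc of $P$ is shorter than $R$, so (1) gives $\omega X\le\mathrm{new}(P)+\mathrm{old}(P)$. Both arguments of $g_k$ in (12) are at least $R$. Using (1) and $\kappa=2$,

$$p_k\le q+\mu\omega(6R+3X+s_k)\le q+6\mu e_v+4\mu\big(\mathrm{new}(P)+\mathrm{old}(P)\big).$$

Lemma 3.2 finishes this case, because $1+4\mu=5/3\le\min\{A,B\}$.

*Case 2: some client on $P$ is not near.* Let $v$ be the last such client, and put $X=X_v$. Then $R_v\le X$, so the radii are finite. Every old arc of $P'=P^{>v}$ enters a near client, so $\mathrm{ch}(P)\ge B\cdot\mathrm{old}(P')$. Since $A\ge1$, it suffices to prove that

$$\mathrm{val}(P)\le q+\mathrm{new}(P^{<v})+A\cdot\mathrm{new}(P')+B\cdot\mathrm{old}(P'). \tag{13}$$

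For linear costs, (12) with $k=v$ gives

$$p_v\le q+\mu(7+\kappa)\,\omega X=q+\mathrm{new}(P')+\mathrm{old}(P').$$

Lemma 3.2 then gives (13), with $A=1$ and $B=2$.

Now consider concave costs. If $X=0$, then (12) gives $p_v\le q$, and (13) follows from Lemma 3.2. So assume $X>0$. We will choose the client $k$ at random.

Put $\omega_k=g_k(X)/X$. Replace $R_v$ by $X$ in (12) and apply (1), to get

$$p_k\le q+\mu\,\omega_k(9X+s_k). \tag{14}$$

Lay out $P'$ on the interval $[0,X]$ according to length, and spread the cost of each arc uniformly over its subinterval. Arcs of length zero have cost zero. Let $\rho(s)$ be the resulting cost density. Let $\mathrm{new}[0,s]$ and $\mathrm{old}[s,X]$ be its integrals over the new and old parts of the indicated intervals.

Suppose $s$ is interior to an arc whose client endpoint is $k$. That arc has length at most $X$, so $\rho(s)\ge\omega_k$ by (1). We claim that

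$$\mathrm{val}(P)\le q+\mathrm{new}(P^{<v})+\mathrm{new}[0,s]+\mathrm{old}[s,X]+\mu(9X+s)\rho(s). \tag{15}$$

Apply Lemma 3.2 and (14) to $k$. If the arc is new, then $s_k\le s$, and (15) is immediate. If the arc is old, then $s_k\ge s$. In that case $\mathrm{old}[s,X]$ exceeds $\mathrm{old}(P^{>k})$ by $\rho(s)(s_k-s)$, which pays for the extra term $\mu\,\omega_k(s_k-s)$ in (14). This proves (15).

Next we choose a distribution for $s$. For $\xi\in[0,1]$, let $\zeta(\xi)=\min\{A-\xi,\ B-1+\xi\}$. With $A=9/4$ and $B=8/3$,

$$\int_0^1\frac{d\xi}{\zeta(\xi)}=\ln\frac{2209}{1200}<6\ln\frac{10}9=\int_0^X\frac{ds}{\mu(9X+s)} .$$

Let $\lambda<1$ be the ratio of the first integral to the last. Define $\Psi(s)$ by

$$\int_{\Psi(s)}^1\frac{d\xi}{\zeta(\xi)}=\lambda\int_0^s\frac{ds'}{\mu(9X+s')}.$$

The function $\Psi$ decreases from $1$ to $0$ on $[0,X]$. Its derivative satisfies

$$\mu(9X+s)\,|\Psi'(s)|\le\zeta(\Psi(s)).$$

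Average (15) over a random point that exceeds $s$ with probability $\Psi(s)$. Where the arc at $s$ is new, the coefficient of $\rho(s)$ in the average is

$$\Psi(s)+\mu(9X+s)|\Psi'(s)|\le A.$$

Where the arc at $s$ is old, the coefficient is

$$1-\Psi(s)+\mu(9X+s)|\Psi'(s)|\le B.$$

This proves (13). ■

**Proof of Theorem 2.4:** Set $a_t=0$ for large $t$. For small $t$, define $a_t$ by

$$\mu a_t=q_{\sigma(t)}+\sum_{j:\,t\in N_j}\big(B\,G_j+\mu(4+\kappa)r_je_j\big).$$

Set

$$W=G+H+10^{-3}(J+Q).$$

Then $W\ge\Phi(0)$. Also

$$0\le a_t\le Q/\mu+(B/\mu)G+(4+\kappa)J\le10^4W.$$

The paths ending at a small facility $t\in S^*$ have total weight at most $1$. They use an old arc $(i,j)$ with total weight at most $x_{ij}$, and those starting at client $j$ have total weight at most $r_j$. So their weighted sum of $q_{\sigma(t)}+\mathrm{ch}(P)$ is at most $\mu a_t$.

Sum Lemmas 3.2 and 4.1 over $\mathcal P$, and use (10) and (11). This gives

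$$G+\mu(H+\kappa J)+(1-\theta)Q\le A\,c_s(S^*)+\mu\langle a,\chi^*\rangle .$$

On the other hand, Lemma 2.1(a) and (4) give

$$\mu\langle a,y\rangle\le\frac2\gamma Q+\frac1\gamma\big(BG+\mu(4+\kappa)J\big).$$

Combining the two inequalities,

$$\Big(1-\frac B\gamma\Big)G+\mu H+\mu\Big(\kappa-\frac{4+\kappa}\gamma\Big)J+\Big(1-\theta-\frac2\gamma\Big)Q\le A\,c_s(S^*)+\mu\langle a,\chi^*-y\rangle .$$

By (3), the left side is at least $\mu W$. Dividing by $\mu$ completes the proof. ■

## 5 Conclusion

The slots and the rounding depend only on $y$ and the metric. This is why one set of facilities can serve every period, with no loss in the guarantee as periods are added.

We do not expect either constant to be tight. Every slot reserves about $2/\gamma$ of a facility, although the slots stand in for at most about $1/\gamma$ each once a cell is large. Recovering the unused reserve would improve both parts of Theorem 1.1. It would also be interesting to know whether client-dependent concave costs are harder to approximate than linear costs, and whether the method extends to nonuniform capacities.
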